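\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\dmin}{d_{\min}}
\newcommand{\dmax}{d_{\max}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\title{Bottlenecks Hide Adversarial Examples in Random ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bartlett, Bubeck and Cherapanamjeri (2021) proved that one short gradient
step finds an adversarial example in a gaussian ReLU network of constant
depth, because such a network is nearly linear. We determine exactly which
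architectures admit this attack. For arbitrary depth and arbitrary
diverging widths $d_0,\dots,d_\ell$, it can succeed with probability
tending to one if and only if $\sum_i(\sum_{j\le i}1/d_j)^{1/2}\to0$. When
this sum diverges, every short step computed from the gradient fails. We
then show that adversarial examples can outlast linearity without moving
any farther away. For every $T$, we construct an architecture whose
adversarial examples are as close as those of a random linear function,
with the same constant, while $T$ adaptive gradient queries are unlikely
to find an input of the opposite sign at any distance. The construction is
a cascade of bottlenecks. Each one weakens a gradient step to first order
in a small parameter, and weakens the best perturbation only to second
order.
\end{abstract}

\section{Introduction and Main Results}

A standard explanation of adversarial examples~\cite{SZS14} is that neural
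networks behave like linear functions in high dimension~\cite{GSS15}. For
ReLU networks with gaussian weights, this explanation has been made
rigorous. Daniely and Schacham~\cite{DS20} treat rapidly decreasing widths,
and Bubeck et al~\cite{BCGT21} treat two layers. Bartlett, Bubeck and
Cherapanamjeri~\cite{BBC21} allow $\ell$ hidden layers whose widths satisfy
$\dmin\ge(C\ell\log\dmax)^{C\ell}\log(1/\delta)$. They show that a gradient
step of length $C^\ell\sqrt{\log(1/\delta)/d}\,\norm x$ changes the sign of
the output at $x\in\R^d$ with probability $1-\delta$. Montanari and
Wu~\cite{MW22} remove the relation between the widths at fixed depth, and
Daniely and Mehalel~\cite{DM26} handle smooth convolutional networks, again
at fixed depth. On the negative side, \cite{BBC21} show that some wide
networks of depth at least $d^3$ are almost constant on the sphere.

In this paper, we answer two questions about the reach of these results.
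For which depths and widths does the gradient step work? And is linearity
needed for adversarial examples to be this close? In~\cite{BBC21}, the
behavior of a layer is controlled through the narrowest layer before it,
its \emph{bottleneck}. Both of our answers come from the way in which many
bottlenecks combine.

An \emph{architecture} is a list of widths $d_0=d,d_1,\dots,d_\ell$, with
minimum $\dmin$ and maximum $\dmax$. Set $d_{\ell+1}=1$ and
\begin{equation}\label{eq:net}
 f(x)=W_{\ell+1}\sigma(W_\ell\,\sigma(\cdots\sigma(W_1x)\cdots)),
 \qquad \sigma(z)_j=\max\{z_j,0\},
\end{equation}
where the matrices $W_i\in\R^{d_i\times d_{i-1}}$ have independent
$\mathcal N(0,1)$ entries. By homogeneity, other layerwise variances give
the same results. Fix an input $x\ne0$. A \emph{$T$-step attack} is a
possibly randomized algorithm that receives $f(x)$ and $\nabla f(x)$ and
then chooses $T$ points in turn, receiving the value and gradient of $f$ at
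each. (Gradients are computed by the chain rule, with $\sigma'(0)=0$.) It
\emph{succeeds} if $f(x)f(y)<0$ for one of its points $y$. It has
\emph{budget} $t$ if its points satisfy $\norm{y-x}\le t\norm x/\sqrt d$.
The basic one-step attack is the \emph{gradient step}
\[
 y=x-\sign(f(x))\,\frac{t\norm x}{\sqrt d}\,
 \frac{\nabla f(x)}{\norm{\nabla f(x)}},
\]
with $y=x$ if the gradient vanishes. Against a random linear function, this
step is optimal, and its success probability tends to
\[
 H(t):=\P\{|Z|\le t\},\qquad Z\sim\mathcal N(0,1).
\]
Our first theorem shows that its fate against a network is decided by one
number. Define
\begin{equation}\label{eq:Lambda}
 \beta_i=\frac1{d}+\sum_{j=1}^i\frac2{d_j},\qquad
 \Lambda_k=\frac1\pi\sum_{i=0}^{k-1}\sqrt{\beta_i},\qquad
 \Lambda=\Lambda_\ell.
\end{equation}

\begin{theorem}\label{thm:criterion}
Consider any sequence of architectures with $\dmin\to\infty$, and budgets
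$0<t\le\dmin^{o(1)}$.
\begin{enumerate}
\item[(i)] The gradient step succeeds with probability at least
$H(te^{-t\Lambda})-o(1)$.
\item[(ii)] Every one-step attack with budget $t$ succeeds with probability
at most $H\bigl(t/(1+t\Lambda)\bigr)+o(1)$.
\end{enumerate}
In particular, success with probability tending to one is possible with
such a budget if and only if $\Lambda\to0$. If $\Lambda\to\infty$, the
success probability of every such attack tends to zero.
\end{theorem}

A hidden layer of width $p$ is entirely inactive at $x$ with probability at
least $2^{-p}$, so the widths must diverge for any attack to be reliable.
Nothing else is assumed about them. When $\Lambda\to0$, the budget
$\sqrt{2\log(2/\delta)}$ eventually gives success probability $1-\delta$,
so the factor $C^\ell$ of~\cite{BBC21} disappears. For equal widths,
$\Lambda\asymp\ell^{3/2}/\sqrt d$, and for very wide hidden layers,
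$\Lambda\asymp\ell/\sqrt d$. In general, no single bottleneck determines
the answer. For the funnel $d_i=\lceil(\ell-i+1)^3\log^\alpha\ell\rceil$
with $\alpha>0$, we have $\max_i(\ell-i)\sqrt{\beta_i}\to0$, but
$\Lambda\asymp(\log\ell)^{1-\alpha/2}$. The step works for $\alpha>2$ and
fails for $\alpha<2$.

One might expect the attack to fail because the decision boundary has moved
away from $x$, as it does in the deep networks of~\cite{BBC21}. Our second
theorem shows that the boundary need not move away at all.

\begin{theorem}\label{thm:hidden}
For every $T\ge1$ and $\eps>0$, there are architectures with arbitrarily
large $\dmin$ for which the following hold at every fixed $x\ne0$.
\begin{enumerate}
\item[(i)] For every $t>0$, with probability at least $H(t)-\eps$ there is
a $y$ with $\norm{y-x}\le t\norm x/\sqrt d$ and $f(x)f(y)<0$.
\item[(ii)] Every $T$-step attack, with no restriction on its budget,
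succeeds with probability at most $\eps$.
\end{enumerate}
For $T=1$, the widths can be polynomially related:
$\dmax\le\dmin^{24}$.
\end{theorem}

These networks are as fragile as a linear function, but they are far from
linear at the relevant scale. Indeed, if the gradient varied by less than
half its norm on the ball of radius $2|f(x)|/\norm{\nabla f(x)}$ around
$x$, a step of that length would succeed. Thus the existence of adversarial
examples at distance $O(\norm x/\sqrt d)$ extends to architectures where
both the attack and the smoothness property of~\cite{BBC21} fail.
Adversarial examples that gradients do not reveal are familiar from
engineered defenses~\cite{ACW18} and from cryptographic
constructions~\cite{GJMM20}. Here they result from the choice of widths
alone.

The proof of Theorem~\ref{thm:criterion} follows two quantities through the
layers: the angle $\tau_i$ between the images of $x$ and $y$, and the change
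$m_i$ in the output that is predicted by linearizing the layers after
layer $i$. To leading order,
\[
 m_i=\Bigl(1-\frac{\tau_{i-1}}\pi\Bigr)m_{i-1},\qquad
 \tau_i^2=\tau_{i-1}^2-\frac{2\tau_{i-1}^3}{3\pi}+\frac{2m_{i-1}^2}{d_i}.
\]
The last term appears because the perturbation is aligned with the
gradient. It forces $\tau_i\gtrsim|m_i|\sqrt{\beta_i}$, and so $1/|m_i|$
grows by at least about $\sqrt{\beta_i}/\pi$ in the next layer. For
Theorem~\ref{thm:hidden}, we use blocks consisting of a bottleneck of width
$p$ followed by $\lambda\sqrt p$ wide layers. A block adds order $\lambda$
to $\Lambda$, but lengthens the best perturbation by a factor of only
$1+O(\lambda^2)$. We chain $M$ blocks at different scales, with
$M\lambda\to\infty$ and $M\lambda^2\to0$.

Several ingredients come from earlier work. The replacement of activation
patterns by independent masks is used in~\cite{BBC21,HN20}, and gaussian
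conditioning was brought to this problem by~\cite{MW22}. The sum of
reciprocal widths is known to govern fluctuations of gradient
norms~\cite{HN20}. The contraction of angles between fixed inputs is
studied in~\cite{CS09,JN24,MP26}, and the decorrelation of gradients
in~\cite{BFL17}. Uniform estimates for networks whose common width is large
compared with the input dimension and the depth appear
in~\cite{BGW21,DFG25,MP26}. Wide networks with bottlenecks are viewed as
compositions of gaussian processes in~\cite{APH20}, and~\cite{DKL21} bound
adversarial distances from below at infinite width. To our knowledge, no
earlier work gives a necessary and sufficient condition on general
architectures for the attack, or a separation like
Theorem~\ref{thm:hidden}.

Some questions remain open. Theorem~\ref{thm:criterion} does not cover
longer steps or line searches, and for $T\ge2$ we give no explicit bound on
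the widths in Theorem~\ref{thm:hidden}. We also do not know the exact
condition under which adversarial examples \emph{exist} at the linear
distance. The second order loss in our construction suggests
$\sum_i(\ell-i+1)^2/d_i\to0$.

\section{Proof of Theorem~\ref{thm:criterion}}\label{sec:criterion}

We first describe the network conditionally on its backward pass at $x$
(Section~\ref{ssec:cond}). This lets us compute the effect of one layer
(Section~\ref{ssec:one}), and iterate the result for as long as $\Lambda_k$
is bounded (Section~\ref{ssec:track}). In Section~\ref{ssec:finish}, we show
that further layers cannot revive an attack that has become weak.
Throughout, $\norm x=1$, and we fix the internal randomness of the attack.

\subsection{Conditioning on the Backward Pass}\label{ssec:cond}

Give each hidden neuron a \emph{type} $s\in\{\pm1\}$, and let it compute
$z\mapsto s\sigma(sz)$, which is $\max\{z,0\}$ or $\min\{z,0\}$. Suppose the
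types are independent fair signs, independent of the weights. Absorbing
them into the adjacent matrices gives a network distributed
as~\eqref{eq:net}, with the same output and with hidden vectors that differ
only in the signs of their coordinates. We may therefore work with the
typed network.

We generate the types as follows. Let $D_1,\dots,D_\ell$ be diagonal
matrices with independent fair $\{0,1\}$ diagonal entries, independent of
the weights. Going forward through the layers, give neuron $j$ of layer $i$
the type $(2(D_i)_{jj}-1)\sign z$, where $z$ is its preactivation at $x$
and $\sign0=1$. Given the weights, these are independent fair signs. The
hidden vectors at $x$ are then $x_0=x$ and $x_i=D_iW_ix_{i-1}$. Going
backward, define
\[
 \gamma_\ell=W_{\ell+1}^\top,\qquad b_i=D_i\gamma_i,\qquad
 \hat b_i=b_i/\norm{b_i},\qquad \gamma_{i-1}=W_i^\top\hat b_i,
\]
where $\hat b_i$ is a fixed unit vector if $b_i=0$. Let $\mathcal G$ be the
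$\sigma$-field generated by all the $D_i$ and $\gamma_i$. Almost surely,
$\nabla f(x)=(\prod_i\norm{b_i})\gamma_0$ and
$f(x)=\inp{\nabla f(x)}x$. Hence the point $y$ chosen by a one-step attack
is $\mathcal G$-measurable.

\begin{lemma}\label{lem:cond}
The $\gamma_i$ are standard gaussian vectors, independent of each other and
of the masks. Given $\mathcal G$, the matrices $W_1,\dots,W_\ell$ are
independent, and $W_i$ is distributed as
$\hat b_i\gamma_{i-1}^\top+(I-\hat b_i\hat b_i^\top)\widetilde W_i$, with
$\widetilde W_i$ standard gaussian.
\end{lemma}
\begin{proof}
The unit vector $\hat b_i$ depends only on the masks and on
$W_{i+1},\dots,W_{\ell+1}$. Given these, $W_i^\top\hat b_i$ is standard
gaussian and independent of $(I-\hat b_i\hat b_i^\top)W_i$. The vectors
$\gamma_j$ with $j<i$ depend on $W_i$ only through $\gamma_{i-1}$. The
claim follows by backward induction on $i$.
\end{proof}

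Let $y_i$ be the hidden vector at $y$ in layer $i$. When
$\inp{x_i}{y_i}>0$, put $u_i=x_i/\norm{x_i}$ and write $y_i$ as a positive
multiple of $u_i+e_i$, with $e_i\perp u_i$. The \emph{state} at layer $i$
is then defined, and consists of
\[
 a_i=\inp{\gamma_i}{u_i},\qquad m_i=\inp{\gamma_i}{e_i},\qquad
 \tau_i=\norm{e_i}.
\]
Note that $a_0\sim\mathcal N(0,1)$. If the last state is defined, the
attack succeeds exactly when $a_\ell(a_\ell+m_\ell)<0$.

\subsection{The Effect of a Single Layer}\label{ssec:one}

Call layer $i$, of width $n=d_i$, \emph{regular} if
\[
 |\Tr D_i-n/2|\le n^{3/5},\qquad
 \bigl|\norm{b_i}^2-n/2\bigr|\le n^{3/5},\qquad
 \textstyle\sum_j(\gamma_i)_j^{10}\le1000n.
\]
This event belongs to $\mathcal G$. It fails with probability
$O(n^{-2/5})$, by fourth moments for the first two conditions, and by
Chebyshev's inequality and $\E Z^{10}=945$ for the third.

\begin{lemma}\label{lem:one}
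There is an absolute constant $C$ with the following property. Condition on
$\mathcal G$ and $W_1,\dots,W_{i-1}$. Suppose that layer $i$ is regular,
and that the state $(a,m,\tau)$ at layer $i-1$ satisfies $|a|,|m|\le K$,
where $K\ge2$. Put $n=d_i$ and $\eps=K^C(n^{-2/5}+\tau^{6/5})$. With
probability at least $1-\eps$, the state at layer $i$ is defined and
\[
 |a_i-a|\le\eps,\qquad
 \Bigl|m_i-\Bigl(1-\frac\tau\pi\Bigr)m\Bigr|\le\eps,\qquad
 \Bigl|\tau_i^2-\tau^2+\frac{2\tau^3}{3\pi}-\frac{2m^2}n\Bigr|
 \le\eps\Bigl(\tau^2+\frac1n\Bigr).
\]
\end{lemma}

The main terms reflect that a fraction $\tau/\pi$ of the preactivations
change sign, and that $W_ie_{i-1}$ has conditional mean $m\hat b_i$. The
calculation is in Appendix~\ref{app:one}.

\subsection{Tracking the Attack Through the Layers}\label{ssec:track}

\begin{lemma}\label{lem:track}
Consider a sequence of architectures and indices $k\le\ell$ with
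$\nu:=\min_{i\le k}d_i\to\infty$ and $\Lambda_k=O(1)$. The later widths are
arbitrary. Then $\beta_k\to0$. Moreover, uniformly over one-step attacks
with budget $t\le\nu^{o(1)}$, with probability $1-o(1)$ the state at layer
$k$ is defined and
\[
 a_k=a_0+o(1),\qquad \tau_k=o(1),\qquad
 |m_k|\le\frac t{1+t\Lambda_k}+o(1).
\]
If the attack is the gradient step and $\nabla f(x)\ne0$, then also
$-\sign(a_0)m_k\ge te^{-t\Lambda_k}-o(1)$.
\end{lemma}
\begin{proof}
Let $K=2+t+\log\nu$. We write $\iota$ for positive deterministic
quantities that are $O(\nu^{-c})$ for some $c>0$. Multiplication by a fixed
power of $K$ preserves this property.

\emph{The errors are summable.} Since
$\beta_i^{3/2}-\beta_{i-1}^{3/2}\le3\sqrt{\beta_i}/d_i$, we have
$\beta_{k-1}^{3/2}\le(1+3\pi\Lambda_k)/\nu$, and so
$\beta_k=O(\nu^{-2/3})$. Separating the cases $d_i\ge\beta_i^{-3/2}$ and
$d_i<\beta_i^{-3/2}$ gives
$d_i^{-2/5}\le\beta_i^{3/5}+d_i^{-1}\beta_i^{-9/10}$. Also,
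\[
 \sum_{i=1}^k\beta_i^{3/5}\le\beta_k^{1/10}(\pi\Lambda_k+\sqrt{\beta_k}),
 \qquad
 \sum_{i=1}^k\frac{\beta_i^{-9/10}}{d_i}
 \le\frac12\int_0^{\beta_k}v^{-9/10}\,dv=5\beta_k^{1/10}.
\]
Put $\eps_i=K^{C'}(d_i^{-2/5}+\beta_i^{3/5})$ for a large absolute
constant $C'$. It follows that $E:=\sum_{i=1}^k\eps_i\le\iota$, and that
layers $1,\dots,k$ are all regular with probability $1-o(1)$.

\emph{The angles stay small.} With probability $1-o(1)$, we have
$|a_0|\le K-1$ and $|\norm{\gamma_0}^2/d-1|\le d^{-1/3}$. The sine of the
angle between $x$ and $y$ is at most $t/\sqrt d$, and
$|m_0|\le\norm{\gamma_0}\tau_0$. Thus
\begin{equation}\label{eq:init}
 \tau_0^2\le(t^2+\iota)\beta_0,\qquad |m_0|\le t+\iota,\qquad
 \tau_0^2\ge(m_0^2-\iota)\beta_0.
\end{equation}
As long as $|a_{i-1}|,|m_{i-1}|\le K$ and
$\tau_{i-1}^2\le K^2\beta_{i-1}$, Lemma~\ref{lem:one} applies to layer $i$.
Its failure probability is at most $\eps_i$, and its three errors are at
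most $\eps_i$, $\eps_i$ and $\eps_i\beta_i$. Let
$\Pi_i=\prod_{j<i}(1-\tau_j/\pi)$. If there has been no failure up to
layer $i$, then
\begin{equation}\label{eq:upper}
 |a_i-a_0|\le E,\qquad |m_i-\Pi_im_0|\le E,\qquad
 \tau_i^2\le\tau_0^2+\sum_{j=1}^i\frac{2m_{j-1}^2}{d_j}+E\beta_i
 \le(t^2+\iota)\beta_i,
\end{equation}
with $\iota$ independent of $i$. These bounds imply the hypotheses for the
next layer. Hence, with probability $1-o(1)$, there is no failure up to
layer $k$. This proves the claims about $a_k$ and $\tau_k$, and gives
$\Pi_k\ge(1-\iota)e^{-t\Lambda_k}$. For the gradient step,
$m_0=\inp{\gamma_0}y/\inp xy-a_0$ is within $\iota$ of $-\sign(a_0)t$,
which proves the last claim.

\emph{A strong attack has a large angle.} Put $M_i=\Pi_i|m_0|$ and
$X_i=\tau_i^2-M_i^2\beta_i$. The factor $\kappa=1-\tau_{i-1}/\pi$ satisfies
$\kappa^2\le1-2\tau_{i-1}/(3\pi)$. Since
$m_{i-1}^2\ge M_{i-1}^2-2KE$, Lemma~\ref{lem:one} gives
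\[
 \tau_i^2\ge\kappa^2\tau_{i-1}^2+\frac{2M_{i-1}^2-4KE}{d_i}-\eps_i\beta_i,
 \qquad\text{while}\qquad
 M_i^2\beta_i\le\kappa^2M_{i-1}^2\beta_{i-1}+\frac{2M_{i-1}^2}{d_i}.
\]
Therefore $X_i\ge\kappa^2X_{i-1}-4KE/d_i-\eps_i\beta_i$. Starting
from~\eqref{eq:init}, we get $X_i\ge-\iota\beta_i$ for all $i\le k$, and
hence $\tau_i\ge(M_i-\iota)\sqrt{\beta_i}$ for a new $\iota$, which we now
fix. If $M_k<\sqrt\iota$, we are done. Otherwise $M_i\ge\sqrt\iota$ for all
$i\le k$, and
\[
 \frac1{M_{i+1}}\ge\frac1{M_i}+\frac{\tau_i}{\pi M_i}
 \ge\frac1{M_i}+(1-\sqrt\iota)\frac{\sqrt{\beta_i}}\pi\qquad(i<k).
\]
Summing gives $1/M_k\ge1/|m_0|+(1-\sqrt\iota)\Lambda_k$. As
$t\sqrt\iota\to0$, the bound on $|m_k|$ follows from~\eqref{eq:init}
and~\eqref{eq:upper}.
\end{proof}

\subsection{Proving the Criterion}\label{ssec:finish}

When $\Lambda$ is unbounded, the errors above need not be summable. We
handle the remaining layers with an auxiliary comparison. It is an instance
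of the classical rearrangement argument for supermodular
functions (see~\cite{Tch80}), and we claim no novelty for it. A short proof
is in Appendix~\ref{app:compare}.

\begin{lemma}\label{lem:compare}
For any architecture and any compact $\mathcal K\subset\R^d$, the
probability that $f$ takes both positive and negative values on
$\mathcal K$ is at most the corresponding probability for
$\inp g\cdot$, where $g\sim\mathcal N(0,I)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
By passing to subsequences, we may assume that $\Lambda$ is bounded or
tends to infinity. In the first case, both parts follow from
Lemma~\ref{lem:track} with $k=\ell$. Indeed, $a_0$ is standard gaussian,
success means $a_\ell(a_\ell+m_\ell)<0$, and $\nabla f(x)\neq0$ when all
layers are regular.

Suppose that $\Lambda\to\infty$. Part (i) is trivial, since
$te^{-t\Lambda}\le1/\Lambda$. For part (ii), we show that the success
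probability is at most $H(\mu)+o(1)$ for every fixed $\mu>0$. Let $k$ be
the first index with $\Lambda_k\ge2/\mu$. Lemma~\ref{lem:track} applied at
$k-1$ gives $\beta_{k-1}\to0$, so $\Lambda_k$ is bounded and $k<\ell$.
Applied at $k$, it gives a deterministic $\eta\to0$ such that, with
probability $1-o(1)$,
\[
 \tau_k\le\eta,\qquad |m_k|\le\mu/2+\eta.
\]

We replace $e_k$ by an equivalent vector in a set that does not depend on
the later layers. Let $p=d_k-1$ and
$j_0=\min\{\lfloor\mu^2/\eta^2\rfloor,p\}$, so that $j_0\to\infty$. As a
function of $u_k$, choose subspaces
$V_1\subset\dots\subset V_p=u_k^\perp$ with $\dim V_j=j$. Let $P_j$ be the
projection onto $V_j$, and set
\[
 \mathcal K=\bigcup_{j=j_0}^p
 \bigl\{u_k+v:\ v\in V_j,\ \norm v\le\mu/\sqrt j\bigr\}.
\]
The vector $\gamma_k$ depends only on the weights and masks after layer
$k$, so it is independent of $u_k$. By the strong law of large numbers,
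\begin{equation}\label{eq:slln}
 \max_{j_0\le j\le p}\bigl|\norm{P_j\gamma_k}/\sqrt j-1\bigr|\to0
 \quad\text{in probability.}
\end{equation}
Take $j=\min\{\lfloor\mu^2/\tau_k^2\rfloor,p\}\ge j_0$. With probability
$1-o(1)$, we have $\tau_k\norm{P_j\gamma_k}\ge|m_k|$. For $j=p$ this is the
Cauchy--Schwarz inequality, and for $j<p$ the left side is $\mu+o(1)$.
Hence we can choose $e^*\in V_j$ with $\norm{e^*}=\tau_k$ and
$\inp{\gamma_k}{e^*}=m_k$. In particular, $u_k+e^*\in\mathcal K$.

Let $F$ be the typed network formed by layers $k+1,\dots,\ell+1$. Given
$\mathcal G$ and $W_1,\dots,W_k$, Lemma~\ref{lem:cond} shows that
$(W_{k+1}u_k,W_{k+1}e_k)$ and $(W_{k+1}u_k,W_{k+1}e^*)$ have the same law.
The types in $F$ depend on $W_{k+1}$ only through $W_{k+1}u_k$, so
$(F(u_k),F(u_k+e_k))$ and $(F(u_k),F(u_k+e^*))$ also have the same
conditional law. The success probability is therefore at most
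$\P\{F\text{ takes both signs on }\mathcal K\}+o(1)$.

Unconditionally, all weights and types are independent, so $F$ is a random
ReLU network independent of $\mathcal K$. By Lemma~\ref{lem:compare}, the
last probability is at most
\[
 \P\Bigl\{|\inp g{u_k}|\le\mu\max_{j_0\le j\le p}\norm{P_jg}/\sqrt j\Bigr\},
\]
which tends to $H(\mu)$, as in~\eqref{eq:slln}. This proves (ii).

Finally, if $\Lambda\to0$, take $t\to\infty$ slowly in (i). The other
concluding statements follow from (ii) and $t/(1+t\Lambda)\le1/\Lambda$.
\end{proof}

\section{The Impact of Repeated Bottlenecks}\label{sec:hidden}

We now prove Theorem~\ref{thm:hidden}. We first describe one block, and
then show that a cascade of blocks absorbs one step of any attack while
barely changing the distance to the decision boundary.

\subsection{A Single Block}

Let $N\to\infty$, with $\lambda\in(0,1]$ fixed. Given dimensions
$N\le p\le N^2$ and $p'\le p$, put $L=\lceil\lambda\sqrt p\rceil$ and
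$n=N^{24}$. Let $\Phi:\R^p\to\R^n$ be a composition of $L$ layers
$v\mapsto\sqrt{2/n}\,\sigma(U_iv)$ of width $n$, and let
$W\in\R^{p'\times n}$. All these matrices are independent and standard
gaussian. A \emph{block} is the map $y\mapsto W\Phi(\sigma(y))$. It sends
the preactivations of one bottleneck to those of the next.

We study the block near an independent input $z\sim\mathcal N(0,I_p)$.
Positive factors do not affect later signs or activation patterns, so for
the analysis we normalize it:
\[
 B(y)=\frac{W\Phi(\sigma(y))}{\norm{\Phi(\sigma(z))}},\qquad z'=B(z).
\]
Then $z'$ is again standard gaussian, and it is independent of $(z,\Phi)$.
The denominator vanishes with probability $o(1)$. We count this event as a
failure, and on it we let $z'$ be the first column of $W$.

\begin{lemma}\label{lem:block}
Fix $t>0$. Let $\delta'\in\R^{p'}$ be a function of $z'$ and of randomness
independent of $(z,\Phi,W)$, with $\norm{\delta'}\le te^{-5\lambda^2t^2}$.
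With probability $1-o(1)$, the following hold.
\begin{enumerate}
\item[(a)] For every $y\in\R^p$ with $\sigma(y)\ne0$, some positive
multiple of $B(y)$ is within distance $\log N$ of $z'$.
\item[(b)] For all $y,\tilde y$ within distance $\log N$ of $z$,
$\ \norm{B(y)-B(\tilde y)}\le(\norm{y-\tilde y}+N^{-2})\log N$.
\item[(c)] There is a $\delta$ with $\norm\delta\le t$ and
$\norm{B(z+\delta)-z'-\delta'}\le\sqrt{p'/p}\,\log N$.
\end{enumerate}
\end{lemma}

The key point is the exponent $\lambda^2$ in the admissible length of
$\delta'$. On a sphere of perturbations, the block shortens typical chords
by a factor $1-\Theta(\lambda)$, so comparison with a linear function would
lose a term of order $\lambda$. We compare with a random quadratic form
instead. Its increments are already smaller than those of a linear function
on long chords, and yet it has asymptotically the same maximum. (Maxima of
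such forms on the sphere are studied in~\cite{FL14}.) The proof is in
Appendix~\ref{app:block}.

\subsection{Cascades of Blocks}

Fix $p_0\ge1$ and $M\ge2$, and put
\[
 \lambda=M^{-2/3},\qquad p_j=\lfloor N^{1+j/M}\rfloor\quad(1\le j\le M).
\]
A \emph{cascade} $\mathcal C:\R^{p_M}\to\R^{p_0}$ is a composition of $M$
independent blocks, where block $j$ maps $\R^{p_j}$ to $\R^{p_{j-1}}$.
Starting from $z_M\sim\mathcal N(0,I)$, we write $B_j$ for the normalized
blocks and $z_{j-1}=B_j(z_j)$.

A \emph{tail} is either the identity on $\R$ or a map $f\circ\sigma$ with
$f$ as in~\eqref{eq:net}. If $F$ is a tail on $\R^{p_0}$, independent of
$\mathcal C$, then $F\circ\mathcal C$ is a tail, up to a positive constant.
Let $z$ be a standard gaussian input independent of $F$. We say that $F$ is
\emph{$(T,\eps)$-hiding} if
\begin{enumerate}
\item[(H1)] $\P\{\exists\,\delta:\ \norm\delta\le t,\
F(z)F(z+\delta)<0\}\ge H(t)-\eps$ for every $t>0$, and
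\item[(H2)] every $T$-step attack on $F$ at $z$, which may also use $z$,
succeeds with probability at most $\eps$.
\end{enumerate}
The identity is $(0,0)$-hiding. As in chain constructions for oracle lower
bounds~\cite{Nem94}, we add one piece for each query.

\begin{lemma}\label{lem:cascade}
Let $F$ be a $(T,\eps)$-hiding tail and let $\eps'>0$. If $M$ is large
enough, and then $N$ is large enough, $F\circ\mathcal C$ is
$(T+1,\eps+\eps')$-hiding.
\end{lemma}
\begin{proof}
\emph{Adversarial examples survive.} By monotonicity in $t$, it suffices to
prove (H1) with error $\eps+\eps'/2$ for $t$ in a finite set that depends
only on $\eps'$. For such a $t$, put $t_j=te^{-5(M-j)\lambda^2t^2}$. Then
$t_M=t$ and $t_{j-1}\le t_je^{-5\lambda^2t_j^2}$. Since
$M\lambda^2=M^{-1/3}$, we have $H(t_0)\ge H(t)-\eps'/4$ for large $M$.

Enumerate the rational vectors of norm at most $t_0$, and let $\delta_0$ be
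the first with $F(z_0)F(z_0+\delta_0)<0$. By (H1) and continuity, it exists
with probability at least $H(t_0)-\eps$. For $j=1,\dots,M$, apply
Lemma~\ref{lem:block}(c) to block $j$ with target $\delta_{j-1}$, obtaining
$\delta_j$ with $\norm{\delta_j}\le t_j$. Any of these vectors that fails
to exist is set to zero. The lemma applies because $\delta_{j-1}$ depends
only on $z_{j-1}$, the weights after block $j$, and independent auxiliary
randomness.

Now let $y_M=z_M+\delta_M$ and $y_{j-1}=B_j(y_j)$, and put
$r_j=\norm{y_j-z_j-\delta_j}$. Then $r_M=0$. With probability $1-o(1)$,
parts (b) and (c) give successively
\[
 r_{j-1}\le\bigl(r_j+N^{-2}+2N^{-1/(2M)}\bigr)\log N.
\]
As $M$ is fixed, $r_0\to0$ in probability. When $\delta_0$ exists, $F$
keeps its sign on a ball around $z_0+\delta_0$, whose radius is positive
and has a law that does not depend on $N$. Thus $F(z_0)F(y_0)<0$ with
probability at least $H(t_0)-\eps-o(1)$. This proves (H1).

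\emph{The first query is absorbed.} Almost surely, the activation pattern
and the sign of $F$ are constant on an open ball around $z_0$. Let
$\varrho>0$ be the largest radius of such a ball. Its law depends on
neither $M$ nor $N$. Since $(M-1)\lambda\to\infty$, for large $M$ we have
\begin{equation}\label{eq:margin}
 \P\Bigl\{\varrho\le\frac{2\pi}{(M-1)\lambda}\Bigr\}\le\frac{\eps'}2.
\end{equation}

Let $y$ be the first query of an attack on $F\circ\mathcal C$. If
$\sigma(y)=0$, the value and the gradient at $y$ are both zero, whatever
$F$ is. Suppose that $\sigma(y)\ne0$. Condition on $z_M$ and on block $M$,
and let $\tilde f$ be the network that follows the ReLU at the bottleneck
$p_{M-1}$. It is a random network with a fixed input
$\tilde x=\sigma(z_{M-1})$, and $y$ depends on it only through
$\nabla\tilde f(\tilde x)$. With probability $1-o(1)$, we have
$\norm{\tilde x}\ge\sqrt{p_{M-1}}/2$, and by Lemma~\ref{lem:block}(a) the
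input that $\tilde f$ receives from $y$ has a positive multiple within
$\log N$ of $\tilde x$. This multiple, replaced by $\tilde x$ in all other
cases, is a one-step attack on $\tilde f$ with budget $2\log N$.

Apply Lemma~\ref{lem:track} to $\tilde f$, with $k$ the last wide layer of
block $1$. All widths up to $k$ are at least $N$. At the bottleneck $p_j$
and the $\lceil\lambda\sqrt{p_j}\rceil$ wide layers after it, we have
$1/p_j\le\beta_i\le3/p_j$ for large $N$. Hence
$(M-1)\lambda/\pi\le\Lambda_k\le M$, and with probability $1-o(1)$,
\[
 |m_k|\le\frac\pi{(M-1)\lambda}+o(1),\qquad\tau_k=o(1).
\]
The next matrix $W_{k+1}$ has a fixed number $p_0$ of rows. By
Lemma~\ref{lem:cond}, $\norm{W_{k+1}e_k}\le|m_k|+o(1)$ with probability
$1-o(1)$. (If $F$ is the identity, then $W_{k+1}e_k=m_k$.) So a positive
multiple of $\mathcal C(y)$ is within $|m_k|+o(1)$ of $z_0$.
By~\eqref{eq:margin}, for large $N$ the following event $\mathcal E$ has
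probability at least $1-\eps'$: either $\sigma(y)=0$, or $F$ has the same
sign and activation pattern at $\mathcal C(y)$ as at $z_0$.

\emph{The remaining queries.} On $\mathcal E$, the first query is
unsuccessful, and its answer is the value and gradient at $y$ of the map
$\inp{\nabla F(z_0)}{\mathcal C(\cdot)}$. This yields a $T$-step attack on
$F$ at $z_0$. It samples $(z_M,\mathcal C)$ from their law given $z_0$, and
runs the given $(T+1)$-step attack. It supplies the initial data and the
first answer from the map above, and answers each later query with one
query to $F$. On $\mathcal E$, the simulation is exact. By (H2) for $F$,
the given attack succeeds with probability at most $\eps+\eps'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
Apply Lemma~\ref{lem:cascade} $T$ times, starting from the identity, with
$\eps'=\eps/(2T)$. We obtain a $(T,\eps/2)$-hiding tail $F$ on some $\R^p$,
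with all hidden widths as large as we like. Let $f=F\circ W_1$, with
$W_1\in\R^{p\times d}$ standard gaussian. We may assume that $\norm x=1$,
so $z=W_1x$ is standard gaussian. An attack on $f$ gives an attack on $F$,
by sampling $W_1$ given $z$. This proves (ii).

By Fact~\ref{fact:matrix}, as $p/d\to0$, with probability $1-o(1)$ every
$\delta\in\R^p$ equals $W_1v$ for some $v$ with
$\norm v\le(1+o(1))\norm\delta/\sqrt d$. Also
$\sup_t|H(t)-H((1-\eta)t)|\to0$ as $\eta\to0$. So (H1) gives (i) when $d/p$
is large. For $T=1$, we have $p=N^2$ and may take $d=N^{24}$. All widths
then lie between $N$ and $N^{24}$.
\end{proof}

\appendix

\section{Deferred Proofs from Section~\ref{sec:criterion}}

\subsection{Proof of Lemma~\ref{lem:one}}\label{app:one}

We drop the index $i$ from $D_i,\gamma_i,b_i,\hat b_i$, and use subscripts
$j$ for coordinates. Let $A=\{j:D_{jj}=1\}$ and
\[
 \eps_0=n^{-2/5}+\tau^{6/5},\qquad s=\tau+n^{-1/2},\qquad
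 \bar s=\tau+n^{-2/5},\qquad s_j=\tau+|\hat b_j|.
\]
In this proof, $O(\cdot)$ hides a fixed power of $K$. We may assume that
$\eps_0\le K^{-C}$, since otherwise the lemma is vacuous. Regularity gives
\[
 \norm b^2=\tfrac n2(1+O(\eps_0)),\qquad
 \max_j|\hat b_j|=O(n^{-2/5}),\qquad
 \textstyle\sum_js_j^q=O(ns^q)\quad(1\le q\le8).
\]
Note also that $s_j=O(\bar s)$ and $\bar s^{6/5}=O(\eps_0)$.

\paragraph{Exact formulas.}
Let $z=W_iu_{i-1}$ and $\delta=W_ie_{i-1}$. By Lemma~\ref{lem:cond}, we
may write
\begin{equation}\label{eq:zd}
 z=a\hat b+P\xi,\qquad\delta=m\hat b+\tau P\zeta,\qquad
 P=I-\hat b\hat b^\top,
\end{equation}
with $\xi,\zeta$ independent and standard gaussian. Let
$\chi_j=\mathbf 1\{z_j(z_j+\delta_j)<0\}$. By the definition of the types,
the layer maps $u_{i-1}$ to $Dz$ and $u_{i-1}+e_{i-1}$ to $Dz+w$, where
\[
 w_j=\begin{cases}\delta_j-(z_j+\delta_j)\chi_j,&j\in A,\\
 (z_j+\delta_j)\chi_j,&j\notin A.\end{cases}
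\]
If $\chi_j=1$, then $|z_j|$ and $|z_j+\delta_j|$ are at most $|\delta_j|$.
In particular, $|w_j|\le|\delta_j|$ always. Define
\[
 S_1=\sum_{j\in A}z_j^2,\quad S_2=\sum_{j\in A}z_jw_j,\quad
 S_3=\sum_jw_j^2,\quad S_4=\sum_j\gamma_j(1-2D_{jj})(z_j+\delta_j)\chi_j,
\]
and $r=S_2/S_1$. If $S_1>0$ and $r>-1$, the new state is defined, with
$u_i=Dz/\sqrt{S_1}$ and $e_i=(w-rDz)/((1+r)\sqrt{S_1})$. Since
$\inp bz=\norm ba$ and $\inp b\delta=\norm bm$,
\begin{equation}\label{eq:exact}
 a_i=\frac{\norm ba}{\sqrt{S_1}},\qquad
 m_i=\frac{\norm b(m-ra)+S_4}{(1+r)\sqrt{S_1}},\qquad
 \tau_i^2=\frac{S_3/S_1-r^2}{(1+r)^2}.
\end{equation}
We claim that, with probability $1-O(\eps_0)$,
\begin{equation}\label{eq:sums}
\begin{aligned}
 S_1&=\frac n2+O(\eps_0n),&
 S_3&=\frac n2\Bigl(\tau^2-\frac{2\tau^3}{3\pi}\Bigr)+m^2+O(\eps_0ns^2),\\
 S_2&=O(\eps_0ns),&
 S_4&=-\norm b\,\frac{m\tau}\pi+O(\eps_0\sqrt n).
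\end{aligned}
\end{equation}
Substitution into~\eqref{eq:exact} then proves the lemma. We first
prove~\eqref{eq:sums} in the \emph{independent model}, in which $P$ is
replaced by $I$ in~\eqref{eq:zd}.

\paragraph{Means.}
In this model, $z_j\sim\mathcal N(\alpha,1)$ and
$\delta_j\sim\mathcal N(\mu,\tau^2)$ are independent, with
$(\alpha,\mu)=(a\hat b_j,m\hat b_j)$. The following estimates hold for any
$|\alpha|,|\mu|\le K|\hat b_j|$. We have $\E|\delta_j|^q=O(s_j^q)$ for
fixed $q$, and
\[
 \frac{\E|\delta_j|}{\sqrt{2\pi}}=\frac\tau\pi+O(\eps_0),\qquad
 \frac{\E|\delta_j|^3}{\sqrt{2\pi}}=\frac{2\tau^3}\pi+O(\eps_0s_j^2).
\]
The event $\chi_j=1$ says that $z_j$ lies between $0$ and $-\delta_j$. On
that interval, the density of $z_j$ is at most $1$, and equals
$(2\pi)^{-1/2}+O(\alpha^2+\delta_j^2)$. Integrating first over $z_j$ gives
$\E\chi_j=\tau/\pi+O(\eps_0)$ and, up to errors $O(\eps_0s_j^2)$,
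\[
 \E\,\delta_j^2\chi_j=\frac{2\tau^3}\pi,\qquad
 \E\,z_j^2\chi_j=\frac{2\tau^3}{3\pi},\qquad
 \E\,(z_j+\delta_j)^2\chi_j=\frac{2\tau^3}{3\pi}.
\]
For $j\in A$, we have $w_j^2=\delta_j^2(1-\chi_j)+z_j^2\chi_j$. So, up to
the same error, $\E w_j^2$ is $\tau^2+m^2\hat b_j^2-4\tau^3/(3\pi)$ for
$j\in A$, and $2\tau^3/(3\pi)$ otherwise. Summing shows that $\E S_3$
satisfies~\eqref{eq:sums}. So do $\E S_1=|A|+a^2$ and
$\E S_2=am+O(\sum_js_j^3)$.

For $S_4$, let $\psi(\alpha,\mu)=\E(z_j+\delta_j)\chi_j$. By symmetry,
$\psi(0,0)=0$. The integrand is Lipschitz in $\delta_j$, with derivative
$\chi_j$. Differentiating the integrand in $\mu$ and the density in
$\alpha$, we get
\[
 \partial_\mu\psi=\E\chi_j=\frac\tau\pi+O(\eps_0),\qquad
 \partial_\alpha\psi=\E(z_j-\alpha)(z_j+\delta_j)\chi_j=O(\bar s^3).
\]
Hence $\psi(a\hat b_j,m\hat b_j)=\hat b_j(m\tau/\pi+O(\eps_0))$. We have
$\hat b_j=0$ off $A$ and $\gamma_j=\norm b\hat b_j$ on $A$. Therefore
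$\E S_4=-\norm b(m\tau/\pi+O(\eps_0))$.

\paragraph{Fluctuations.}
The fourth central moment of a sum of independent variables $X_j$ is at
most a constant times $(\sum_j\E X_j^2)^2+\sum_j\E X_j^4$. For $S_1$, $S_2$
and $S_3$, this is $O(n^2)$, $O(n^2s^4)$ and $O(n^2s^8)$. For $S_4$, we use
$\E|X_j|^q\le|\gamma_j|^q\,\E|\delta_j|^{q+1}$, and obtain
$O(n^2\bar s^6+n\bar s^5)=O(n^2\bar s^6)$. By Markov's inequality, the four
sums are within
\[
 n^{3/5},\qquad n^{3/5}s,\qquad n^{3/5}s^2,\qquad\sqrt n\,\bar s^{6/5}
\]
of their means, except with probability
$O(n^{-2/5}+\bar s^{6/5})=O(\eps_0)$. The same is true of their partial
sums over any fixed set of coordinates.

\paragraph{Removing the independence.}
Since $\max_j|\hat b_j|\le1/2$, we can split the coordinates into two sets
$J$, each with $\norm{\hat b_J}^2\le3/4$. The vector $(P\xi)_J$ has
covariance $I-\hat b_J\hat b_J^\top$. Its density is therefore at most
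$(1-\norm{\hat b_J}^2)^{-1/2}\le2$ times the standard gaussian density, and
likewise for $(P\zeta)_J$. So an event that concerns $(z_J,\delta_J)$ is at
most four times as likely under~\eqref{eq:zd} as in the independent model.
Apply this to the deviations of the partial sums from their means in the
independent model, and add the two parts. This
proves~\eqref{eq:sums}.\qed

\subsection{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

For a continuous function $F$, let $\Psi(F)$ be the indicator that $F$
takes both signs on $\mathcal K$. For pointwise maxima and minima,
\begin{equation}\label{eq:lattice}
 \Psi(F\vee G)+\Psi(F\wedge G)\le\Psi(F)+\Psi(G).
\end{equation}
Indeed, if $\Psi(F\vee G)=1$, then each of $F,G$ is negative somewhere and
at least one is positive somewhere. If $\Psi(F\wedge G)=1$, the same holds
with the signs exchanged. So the right side is at least one in either case,
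and equals two if both occur.

Take the typed network with independent types, and fix its weights. Working
from the last hidden layer to the first, replace the neurons one at a time
by multiplication with independent fair $\{0,1\}$ coins. When a neuron is
replaced, all later layers are already linear. Given the other types and
coins, the output is thus $F_0+c\,s\sigma(sz)$, where the functions $F_0,z$
and the number $c$ do not depend on the neuron's type $s$. The two values
of $s$ give the maximum and the minimum of $F_0$ and $F_0+cz$, and the two
values of the coin give these functions themselves.
By~\eqref{eq:lattice}, the replacement does not decrease $\E\Psi$. The final
function is linear, and its coefficient vector is $W_1^\top v$ with $v$
independent of $W_1$. This is a multiple of a standard gaussian
vector.\qed

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

Let $\rho(\cos\theta)=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi$ for
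$\theta\in[0,\pi]$. This function is $1$-Lipschitz, and $\rho(c)\ge c$.
Write $\rho_L$ for its $L$th iterate. For vectors $v,v'$ at angle $\theta$,
define
\[
 \Delta(v,v')^2=\norm v^2+\norm{v'}^2-2\norm v\norm{v'}\rho_L(\cos\theta).
\]
Then $\Delta(v,v')\le\norm{v-v'}$. We also need that, for unit vectors at
distance $\chi$,
\begin{equation}\label{eq:chord}
 \Delta(v,v')\le\frac CL,\qquad\text{and}\qquad
 \Delta(v,v')\ge\frac\chi{1+L\chi}\quad\text{if }\chi\le\frac12.
\end{equation}
To see this, note that one application of $\rho$ changes the chord
$\chi=2\sin(\theta/2)$ to $\chi'$, where
$\chi'^2=\chi^2-\frac2\pi\int_0^\theta u\sin u\,du$. As
$\chi\le\theta\le\pi\chi/2$, we get
$\chi^2(1-\chi)\le\chi'^2\le\chi^2(1-c\chi)$. So $1/\chi$ increases by at
least $c/2$. For $\chi\le1/2$, it increases by at most $1$, because
$(1-\chi)(1+\chi)^2\ge1$.

The next lemma is a routine net argument. Sharper estimates of this kind
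appear in~\cite{BGW21,MP26}.

\begin{lemma}\label{lem:wide}
With probability $1-o(1)$, for all $v,v'\in\R^p$ of norm at most $2$,
\begin{align}
 \bigl|\norm{\Phi(v)-\Phi(v')}-\Delta(v,v')\bigr|&\le4N^{-4},
 \label{eq:metric}\\
 \norm{W(\Phi(v)-\Phi(v'))}&\le C\sqrt{p\log N}\,(\Delta(v,v')+N^{-3}).
 \label{eq:project}
\end{align}
\end{lemma}
\begin{proof}
By Fact~\ref{fact:matrix}, with probability $1-o(1)$ every layer of $\Phi$
is $3$-Lipschitz and $\norm W\le3\sqrt n$. Since $L\le N$, moving an input
by $e^{-2N}$ moves its image under $\Phi$ by at most $e^{-N/2}$.

Take an $e^{-2N}$-net of the unit sphere, of size at most $e^{3N^3}$. Fix a
pair of its points and a layer, and condition on the earlier layers. By
Fact~\ref{fact:kernel}, except with probability $6e^{-cN^4}$, the layer
multiplies both squared norms by $1\pm N^{-10}$, and the new cosine is
within $CN^{-10}$ of $\rho$ applied to the old one. Take a union bound, add
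the errors over the layers, and pass from the net to the sphere. This gives
$|\inp{\Phi(v)}{\Phi(v')}-\rho_L(\inp v{v'})|\le N^{-8}$ for all unit
$v,v'$. Homogeneity gives~\eqref{eq:metric}.

Now condition on $\Phi$. For a fixed vector $w$, we have
$\norm{Ww}\le(\sqrt p+s)\norm w$ except with probability $e^{-s^2/2}$.
Apply this with $s=C\sqrt{p\log N}$ to the differences of images of an
$N^{-4}$-net of the ball of radius $2$. Apply it also with $s=C\sqrt{pN}$
to the differences of images of an $e^{-2N}$-net that contains the first
net. Moving a point to the fine net changes $W\Phi$ by at most
$3\sqrt ne^{-N/2}$. By~\eqref{eq:metric}, moving it on to the coarse net
changes $W\Phi$ by at most $C\sqrt{pN}N^{-4}$. Together, these moves change
$\Phi$ by at most $CN^{-4}$. The bound on the coarse net
and~\eqref{eq:metric} now give~\eqref{eq:project}.
\end{proof}

\paragraph{Parts (a) and (b).}
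Let $h=\sigma(z)/\norm{\sigma(z)}$. With probability $1-o(1)$, we have
$\norm{\sigma(z)}^2=(1+o(1))p/2$, and~\eqref{eq:metric} gives
$\norm{\Phi(h)}=1+o(1)$. Write
\[
 B(y)=W\phi(y),\qquad
 \phi(y)=\frac{\Phi(\sigma(y)/\norm{\sigma(z)})}{\norm{\Phi(h)}}.
\]
For (a), apply~\eqref{eq:project} to the unit vectors $h$ and
$\sigma(y)/\norm{\sigma(y)}$. By~\eqref{eq:chord}, the resulting bound is
$O(\sqrt{\log N}/\lambda)$. For (b), apply~\eqref{eq:project} to
$\sigma(y)/\norm{\sigma(z)}$ and $\sigma(\tilde y)/\norm{\sigma(z)}$, which
have norm at most $2$ and are at distance at most
$2\norm{y-\tilde y}/\sqrt p$.

\paragraph{Part (c): reduction to one output.}
We may assume that $\delta'\ne0$. Let $u=\phi(z)$, a unit vector with
$Wu=z'$. Take an independent $z''\sim\mathcal N(0,I_{p'})$, and put
$\widetilde W=W+(z''-z')u^\top$. This matrix is standard gaussian and
independent of $(z,\Phi,\delta')$. Let $\omega=\delta'/\norm{\delta'}$ and
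$g=\widetilde W^\top\omega$. For $\norm\delta\le t$, the vector
$w=\phi(z+\delta)-u$ has norm $O(p^{-1/2})$ by~\eqref{eq:metric}, and
\[
 B(z+\delta)-z'=\inp gw\,\omega+(I-\omega\omega^\top)\widetilde Ww
 +\inp uw(z'-z'').
\]
Given $(z,\Phi,\delta')$, the vector $g$ is standard gaussian and
independent of $(I-\omega\omega^\top)\widetilde W$. Suppose that $\delta$
is chosen using only $(z,\Phi,\delta',g)$ and fresh randomness. Then, by
Markov's inequality, the last two terms have total norm at most
$\sqrt{p'/p}\,\log N$ with probability $1-o(1)$. It remains to choose such
a $\delta$ with $\inp gw=\norm{\delta'}$.

\paragraph{Part (c): comparison with a quadratic form.}
Let $V$ be the space of vectors orthogonal to $h$ and supported on
$\{j:z_j>p^{-1/4}\}$. With probability $1-o(1)$, its dimension is
$q=(1+o(1))p/2$. Put $r=t/\norm{\sigma(z)}$, so that $r\sqrt q=t+o(1)$. On
the unit sphere $\mathbb S_V$ of $V$, define
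\[
 X_v=\frac{\inp g{\Phi(h+rv)-\Phi(h)}}{\norm{\Phi(h)}},\qquad
 Y_v=\frac{v^\top Gv}{\sqrt2},
\]
where $G$ is a standard gaussian $q\times q$ matrix acting on $V$. Given
$(z,\Phi)$, both are centered gaussian processes. For $v,v'\in\mathbb S_V$
and $s=\norm{v-v'}/2$,
\[
 \E(Y_v-Y_{v'})^2=1-\inp v{v'}^2=\norm{v-v'}^2(1-s^2).
\]
Let $\mathcal M$ be a maximal $N^{-1}$-separated subset of $\mathbb S_V$,
and put $\mu=3\lambda t$. The points $h+rv$ all have norm $\sqrt{1+r^2}$,
and $2Lr\le\mu$ for large $N$. For distinct $v,v'\in\mathcal M$, we have
$r\norm{v-v'}=\Omega(N^{-2})$, so the error in~\eqref{eq:metric} is
negligible. Hence~\eqref{eq:chord} gives
\[
 \E(X_v-X_{v'})^2\ge(1-o(1))\frac{r^2\norm{v-v'}^2}{(1+\mu s)^2}
 \ge(1-o(1))\,r^2e^{-\mu^2}\,\E(Y_v-Y_{v'})^2.
\]
The second inequality, which removes the first order loss, holds because
\[
 (1+\mu s)^2(1-s^2)\le e^{2\mu s-s^2}\le e^{\mu^2}.
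\]
Since $|Y_v-Y_{v'}|\le\sqrt2\norm G\norm{v-v'}$, Fact~\ref{fact:matrix}
gives $\E\max_{\mathcal M}Y=(1+o(1))\sqrt q$. By the Sudakov--Fernique
inequality, $\E\max_{\mathcal M}X\ge te^{-\mu^2/2}-o(1)$. The variances of
the $X_v$ are $O(1/p)$, so the maximum concentrates
(Fact~\ref{fact:gauss}). As $\mu^2/2<5\lambda^2t^2$, with probability
$1-o(1)$,
\begin{equation}\label{eq:max}
 \max_{v\in\mathbb S_V}X_v\ge te^{-5\lambda^2t^2}\ge\norm{\delta'}.
\end{equation}

\paragraph{Part (c): passing through the bottleneck.}
Given $z$, the law of the process $X$ is invariant under orthogonal maps of
$V$, because the first matrix of $\Phi$ is gaussian and $h\perp V$. We can
therefore choose a maximizer $v^*$ that is uniform on $\mathbb S_V$: apply
an independent Haar rotation, select a maximizer by a fixed measurable rule,
and rotate back. Each coordinate of $v^*$ exceeds $p^{-1/3}$ in absolute
value with probability at most $2e^{-cp^{1/3}}$. So
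$t\norm{v^*}_\infty\le p^{-1/4}$ with probability $1-o(1)$. By the
definition of $V$, we then have
$\sigma(z+\alpha tv^*)=\sigma(z)+\alpha tv^*$ for all $\alpha\in[0,1]$. The
continuous function $\alpha\mapsto\inp g{\phi(z+\alpha tv^*)-u}$ thus runs
from $0$ to $X_{v^*}$. By~\eqref{eq:max}, it takes the value
$\norm{\delta'}$. Choosing $\delta=\alpha tv^*$ for the least such $\alpha$
completes the proof.\qed

\section{Miscellaneous Results}

We collect the standard facts used above. For gaussian processes,
concentration and singular values, see~\cite{Ver18}. For the largest
eigenvalue of a Wigner matrix, see~\cite{AGZ10}.

\begin{fact}\label{fact:gauss}
Let $X$ and $Y$ be centered gaussian processes on a finite set. If
$\E(X_v-X_{v'})^2\ge\E(Y_v-Y_{v'})^2$ for all $v,v'$, then
$\E\max X\ge\E\max Y$ (Sudakov--Fernique). If $\E X_v^2\le\kappa^2$ for all
$v$, then $\P\{|\max X-\E\max X|>s\}\le2e^{-s^2/(2\kappa^2)}$.
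\end{fact}

\begin{fact}\label{fact:matrix}
Let $G$ be a standard gaussian $q\times n$ matrix with $q\le n$. With
probability at least $1-2e^{-s^2/2}$, its $q$ singular values are within
$\sqrt q+s$ of $\sqrt n$. If $q=n$, then $\E\norm G\le2\sqrt q$, and
$\E\max_{\norm v=1}v^\top Gv=(1+o(1))\sqrt{2q}$ as $q\to\infty$.
\end{fact}

The last fact combines the arc-cosine formula of~\cite{CS09} with
Bernstein's inequality.

\begin{fact}\label{fact:kernel}
Let $v,v'$ be unit vectors, and let $U$ be a standard gaussian matrix with
$n$ rows. Then $\frac2n\inp{\sigma(Uv)}{\sigma(Uv')}$ has mean
$\rho(\inp v{v'})$. For $0<s\le1$, it is within $s$ of its mean with
probability at least $1-2e^{-cns^2}$.
\end{fact}

\end{document}
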